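# Herding with Feedback: Data Permutations with Doubly Logarithmic Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for SGD with a chosen data order depend on the *herding bound*: the largest $\ell_\infty$-norm of a centered prefix sum of $n$ vectors in the Euclidean unit ball. The best known bound valid in all dimensions is $O(\sqrt{\log n})$, due to Banaszczyk. It is obtained by balancing signs in a fixed order, and the recent proof of the Komlós conjecture does not improve it. We prove that every family of $n$ such vectors, in any dimension, has a permutation with herding bound $O((\log\log n)^3)$. The permutation is built by recursive splitting, with later splits slightly biased to correct the errors of earlier ones. We show that the coordinates needing correction form clusters of polylogarithmic size, and that each cluster can be corrected separately. The result is existential, and we do not claim an efficient implementation.

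## 1 Introduction

Training a model on examples $x_1,\dots,x_n$ usually means minimizing $f(w)=\frac1n\sum_i f(w;x_i)$ over $w\in\mathbb R^d$. In each epoch, SGD chooses a permutation $\sigma$ and runs
$$w^{(t+1)}=w^{(t)}-\alpha\nabla f(w^{(t)};x_{\sigma(t)}).$$
Lu, Guo and De Sa (2022) showed that a well-chosen permutation beats Random Reshuffling (RR). Their rate is governed by the *herding objective* of the normalized gradients $z_1,\dots,z_n$, where $\|z_i\|_2\le1$:
$$\max_{k\le n}\Big\|\sum_{t=1}^k\Big(z_{\sigma(t)}-\frac1n\sum_{i=1}^nz_i\Big)\Big\|_\infty.\tag{1}$$
A random permutation can make (1) of order $\sqrt n$. The balancing routine used to analyze their algorithm, GraB, gives $O(\log nd)$. This leaves a basic question:

> *How small can the best data permutation make the herding objective?*

The standard approach finds signs that keep all signed prefix sums small, and then converts the signs into an order. It gives $O(\sqrt{\log n})$ at present. A single signed sum can now be bounded by a constant (Guo, Fang and Lu, 2026), but the corresponding statement for all prefixes is false (Kintali, 2026). We therefore construct the order directly. The contributions are as follows:

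- We prove a herding bound of $O((\log\log n)^3)$ for arbitrary vectors in any dimension, an exponential improvement (Section 3).
- We derive a randomized splitting rule that is subgaussian and also satisfies many constraints with certainty (Section 4).
- We design a feedback scheme that stops the errors of the $O(\log n)$ levels of splitting from accumulating (Section 5).

Whether a constant bound is possible remains open.

## 2 Related Work

Mishchenko et al. (2020) analyze RR, and Cha et al. (2023) give lower bounds for arbitrary permutations. Objective (1) is a form of the Steinitz problem, which Harvey and Samadi (2014) connect to herding. The conversion of signs into orders is due to Chobanyan (1994).

Banaszczyk (2012) proves the $O(\sqrt{\log n})$ bound for signed prefixes. Kulkarni et al. (2024) and Aden-Ali (2026) attain it online, improving on Alweiss et al. (2021). Better bounds hold for smoothed inputs in low dimension (Bansal et al., 2022) and for binary vectors with sufficiently many nonzero entries (Altschuler and Tikhomirov, 2026). Bounds independent of $n$ include $O(d)$ (Grinberg and Sevastyanov, 1980) and $O(\sqrt d)$ (OpenAI, 2026). These are stronger than ours only when $d$ is very small compared with $n$.

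Our splitting rule rests on the signing theorem of Guo, Fang and Lu (2026), in the form given by Karingula and Lovett (2026). Its use of Fisher information follows Smirnov and Vershynin (2026), and its covariance appears in Harshaw et al. (2024). OpenAI (2026) also uses adaptively shifted signs, with linear feedback.

The feedback scheme borrows several other ideas. Treating rare bad coordinates in small clusters goes back to Beck (1991), and Bansal and Jiang (2026) protect dangerous coordinates in the Komlós problem. We also use the hyperbolic cosine potential of Spencer (1977), the halving of zonotopes of Talagrand (1990), and Maurey's sampling argument (Pisier, 1981).

## 3 A Doubly Logarithmic Herding Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge3$, all $d$, and all $z_1,\dots,z_n\in\mathbb R^d$ with $\|z_i\|_2\le1$, some permutation makes (1) at most $C(\log\log n)^3$.*

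| Ordering | Herding bound |
|---|---|
| Random Reshuffling | $O(\sqrt n)$ |
| Balancing of Alweiss et al. (2021) | $O(\log nd)$ |
| Banaszczyk (2012) | $O(\sqrt{\log n})$ |
| OpenAI (2026) | $O(\sqrt d)$ |
| Theorem 1 | $O((\log\log n)^3)$ |

**Consequence for SGD.** Assume that $f$ is $L$-smooth and that $\|\nabla f(w;x_i)-\nabla f(w)\|_2\le\varsigma$. Assume also that each $\nabla f(\cdot;x_i)$ is $L_{2,\infty}$-Lipschitz from $\ell_\infty$ to $\ell_2$ and $L_\infty$-Lipschitz from $\ell_\infty$ to $\ell_\infty$. Run $K$ epochs, ordering each by herding the gradients of the previous one. Put $T=nK$ and $F=f(w_1)-\inf f$. For herding bound $H\le n$ and a suitable step size, Theorem 1 of Lu, Guo and De Sa (2022) gives
$$\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|_2^2=O\left(\Big(\frac{H\varsigma L_{2,\infty}F}{T}\Big)^{2/3}+\frac{\varsigma^2+F(L+L_{2,\infty}+L_\infty)}{K}\right).$$
Our theorem lowers the factor $H^{2/3}$ from $O((\log n)^{1/3})$ to $O((\log\log n)^2)$.

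## 4 Ordering by Recursive Splitting

**Setup.** After centering and scaling, we have an indexed family $\mathcal V$ of $n$ vectors in the unit ball with sum zero. Coordinates with $\sum_v|v_i|\le1$ can be ignored. Every other coordinate has $\sum_vv_i^2>1/n$, so we may assume $d\le n^2$. We may also assume that $n$ exceeds an absolute constant.

The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. Let $J$ be the power of two in $[2\log_2n,4\log_2n)$, and put
$$q=\log_2J,\quad\Lambda=J^{30},\quad\theta=J^{-20},\quad\ell=200q,\quad\beta=C_\beta q^{3/2},\quad R=C_Rq^2.$$
The constants $C_\beta$ and $C_R$ are fixed in Lemmas 4 and 5.

**Blocks.** For $0\le k<J$, the grid $G_k=2^{-k}\mathbb Z\cap[0,1]$ divides $[0,1]$ into *cells* of level $k$. The level of a point is the first $k$ for which it lies in $G_k$. Each cell holds a *block* of vectors, and the cell $[0,1]$ holds $\mathcal V$.

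A point $g$ of level $k\ge1$ is the midpoint of a cell $[g^-,g^+]$ of level $k-1$. Let $B$ be its block and $V$ the matrix with columns $v\in B$. We choose signs $\epsilon\in\{\pm1\}^B$ and send the positive vectors left and the others right. If $S(g)$ is the sum of all vectors to the left of $g$, then $S(0)=S(1)=0$ and
$$S(g)=\tfrac12\big(S(g^-)+S(g^+)\big)+\tfrac12V\epsilon.$$
We write $\epsilon=m+x$, where $m$ is a chosen shift, and call $r_g=\frac12Vx$ the *rounding error*. Set $r_0=r_1=0$. The signs come from the following rule.

**Theorem 2.** *Let $X\sim N(0,(\mathrm{Id}+V^\top V)^{-1})$. Let $\mathcal A$ be a finite family in $\mathbb R^B$ with $\operatorname{Var}\langle a,X\rangle\le1$ for all $a\in\mathcal A$ and $\sum_{a\in\mathcal A}a_v^2\le\Gamma$ for all $v\in B$. For every $m\in[-1,1]^B$ there are random signs $\epsilon$ such that $x=\epsilon-m$ satisfies:*

1. *$|\langle a,x\rangle|\le C\sqrt{\log(2+\Gamma)}$ for all $a\in\mathcal A$, with probability one;*
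2. *$\mathbb E\,U(x)\le3\,\mathbb E\,U(64X)$ for every even convex $U:\mathbb R^B\to[0,\infty)$.*

Both $X$ and $VX$ have covariance at most $\mathrm{Id}$. Taking $U$ to be the hyperbolic cosine of a linear form therefore gives an absolute $C_0$ with
$$\mathbb E\,e^{\langle a,x\rangle}\le6e^{C_0\|a\|^2},\qquad\mathbb E\,e^{\langle u,r_g\rangle}\le6e^{C_0\|u\|^2}\quad\text{for all }a,u.\tag{2}$$

**Scales.** Write $\Sigma_B=\sum_{v\in B}vv^\top$ and $\Sigma=\Sigma_{\mathcal V}$. For $1\le j<J$, let $P_j$ project onto the eigenspaces of $\Sigma$ with eigenvalues in $[\Lambda2^j,\Lambda2^{j+1})$. Let $P_0$ project onto the rest, and put $P_I=\sum_{j\in I}P_j$.

A block of level $k$ has large covariance on the scales $j\ge k$, so a small shift can steer those components of $S(g)$. Two difficulties arise in using this freedom.

- **Challenge I.** Errors on one scale arise at many levels, and the correction at $g$ must be chosen before $r_g$ is known.
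- **Challenge II.** Correcting with one hyperbolic cosine potential over all coordinates costs $\sqrt{\log d}$.

## 5 Herding with Feedback

For Challenge I, we regroup the errors into $O(q)$ sequences in which each error is known before the next correction is due. For Challenge II, we correct only near coordinates that have become dangerous.

**Branches.** A *branch* from $t\in G_{J-1}$ is a sequence $g_{J-1}=t,g_{J-2},\dots,g_0$. If $g_k\in G_{k-1}$, then $g_{k-1}=g_k$. Otherwise $g_{k-1}$ is $g_k^-$ or $g_k^+$, each with weight $1/2$. We write $\mathbb E_\omega$ for averaging over this Markov chain, which is unrelated to the random signs.

Given $g_{k'}=g$ and $k\le k'$, the point $g_k$ takes at most two values, called the *ancestors* of $g$ in $G_k$. Averaging over them is linear interpolation on $G_k$. A *run* is a maximal interval $[\kappa,\kappa']$ of levels on which the branch equals one point $g$. The level of $g$ is then $\kappa$.

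**Windows.** A *window* is an interval of levels $W=[bs,(b+1)s)\subset[0,J)$, with $b$ an integer and $s\in\{1,2,4,\dots,J/2\}$. Define
$$I(W)=[(b-4)s,(b+3)s)\cap[0,J),\qquad\delta(W)=\min I(W).$$
We call $W$ *odd* if $b$ is odd, and then write $W^\leftarrow=[(b-1)s,bs)$. Windows with the same $s$ and the same $b\bmod8$ form a *system*. There are at most $8q$ systems, and within each the intervals $I(W)$ are disjoint.

**Packets.** Let $\rho_k$ be linear on the cells of level $k$, equal to $r_g$ at each point $g$ of level $k$, and zero on $G_{k-1}$. On a given branch, the *packet* $p_W$ is the sum of the following terms.

- **(P1)** $P_{W^\leftarrow}\sum_{k\in W}\rho_k(g_{\max W})$, if $W$ is odd.
- **(P2)** $-P_{W^\leftarrow}r_g$, if $W$ is odd and the run of $g$ starts in $W$ and contains level $\max W+s$.
- **(P3)** $P_{I\cup[\kappa,\kappa']}r_g$, if the run $[\kappa,\kappa']$ of $g$ starts in $W$ and has length in $[s,2s)$. Here $I$ is the union of the intervals $W'^\leftarrow$ over all windows $W'$ for which this run produces a term (P2).

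**The controller.** Fix a system $W_1<\dots<W_N$, and write a subscript $\nu$ for $W_\nu$. Set $\delta_{N+1}=J-1$ and
$$Q_\nu=P_{I(W_\nu)},\qquad\sigma_{\nu,i}=\|Q_\nu e_i\|+1/J.$$
The $Q_\nu$ are mutually orthogonal, so $\sum_\nu\sigma_{\nu,i}^2\le4$. The *heavy part* of a vector or matrix keeps the entries of magnitude at least $\theta$, and the *light part* keeps the others. Thus $Q_\nu=Q_\nu^h+Q_\nu^l$. We define the following objects by induction on $\nu$.

*Dangerous coordinates.* Put $A_\nu=\sum_{\mu<\nu}\zeta_\mu$, with $\zeta_\mu$ defined below. For $g\in G_{\delta_\nu}$, let $D_\nu(g)$ be the set of $i$ such that $|A_\mu(g')_i|>R$ for some $\mu\le\nu$ and some ancestor $g'\in G_{\delta_\mu}$ of $g$. These sets increase along every branch.

*Diverting a packet.* Let $D=D_\nu(g_{\delta_\nu})$, and let $\mathbf 1_D$ be the diagonal projection onto $D$. With $\tau=J^{-4}$, put
$$\mathsf K=Q_\nu\mathbf 1_DQ_\nu,\qquad\Pi_\nu(g_{\delta_\nu})=\mathsf K(\mathsf K+\tau\mathrm{Id})^{-1},\qquad c_\nu=\mathbf 1_DQ_\nu(\mathsf K+\tau\mathrm{Id})^{-1}p_\nu.$$
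Then $\Pi_\nu p_\nu=Q_\nu c_\nu$. For $g\in G_{\delta_{\nu+1}}$, define
$$\zeta_\nu(g)=\mathbb E_\omega\big[(\mathrm{Id}-\Pi_\nu)p_\nu\mid g_{\delta_{\nu+1}}=g\big],$$
and extend $\zeta_\nu$ by linear interpolation.

*Local correction.* Let $\mathcal C_\nu$ be the set of vectors $c$ supported on $D$ with $\|c\|_\infty\le J^3$ and $|(Q_\nu^hc)_i|\le2\beta\sigma_{\nu,i}$ for all $i$. Let $\iota_{\nu,i}$ be the indicator of $\sigma_{\nu,i}\le q^{-1/2}$, and put
$$Y_{\nu,i}=\frac{\sqrt q}{4\beta}\sum_{\mu<\nu}\iota_{\mu,i}\big(Q_\mu^h(c_\mu+c'_\mu)\big)_i,\qquad w_{\nu,i}=\prod_{\mu<\nu}(1+q\sigma_{\mu,i}^2)^{-1}.$$
Choose $c'_\nu\in\mathcal C_\nu$ to minimize
$$\sum_iw_{\nu+1,i}\sinh(Y_{\nu,i})\,\iota_{\nu,i}(Q_\nu^hc'_\nu)_i.\tag{3}$$

*Cancelling side effects.* For $j\ge1$ and $v\in\mathcal V$, let $h_{j,v}=\Lambda2^j\Sigma^+P_jv$, where $\Sigma^+$ is the pseudoinverse. Then $\|h_{j,v}\|\le1$. Let the rows of $\mathsf L_\nu$ be the rows of $Q_\nu^l$ together with the light parts of all $h_{j,v}$ with $j\in I(W_\nu)$. Choose $c''_\nu$ to minimize $\|\mathsf L_\nu(c'_\nu+c''_\nu)\|_\infty$ subject to $\|c''_\nu\|_\infty\le J^3\theta^2$. In both minimizations, take the minimizer of least norm. The *correction* is
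$$y_\nu=Q_\nu(c'_\nu+c''_\nu).$$

**Targets.** For $g\in G_j$, combine the corrections of all systems:
$$\bar y_j(g)=\mathbb E_\omega\Big[\sum_{W:\,j\in I(W)}P_jy_W\;\Big|\;g_j=g\Big].$$
The target at a point $g$ of level $k\ge1$ is
$$\Delta_g=\sum_{j\ge k}\Big(\bar y_j(g)-\frac12\sum_\pm\big(P_jr_{g^\pm}+\bar y_j(g^\pm)\big)\Big).\tag{4}$$

**Constraints.** Suppose a block $B$ is split at level $k$. For each window $W\ni k$, let $\Pi$ range over $\Pi_W(g')$, where $g'$ is an endpoint of the level-$\delta(W)$ cell containing the cell of $B$. For each interval $I\subset I(W)$, consider
$$M\in\{\Pi P_I,\ (\mathrm{Id}-\Pi)P_I\}.\tag{5}$$
The family $\mathcal A$ contains $((Mv)_i/\sigma_{W,i})_{v\in B}$ for all these $M$ and all $i$.

It also contains the unit-norm indicator of each nonempty $T\cap B$, where $T$ is a *tracked set*. One tracked set is $\mathcal V$. For each odd $W\ni k$, let $B_0\supset B$ be the block of level $\min W-1$. We also track
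$$\{v\in B_0:|(Mv)_i|\ge J^{-5}\},\qquad\{v\in B_0:|\langle v,P_{W^\leftarrow}v'\rangle|\ge J^{-5}\}\tag{6}$$
for all $i$, all $v'\in B_0$, and all $M$ in (5) with $I=W^\leftarrow$.

**Algorithm 1 (Herding with Feedback).** For $k=1,\dots,J-1$:

1. Check that every block of level $k-1$ satisfies $\Sigma_B\preceq e^2(2^{1-k}\Sigma+J^4\mathrm{Id})$.
2. For each odd $W\ni k$ with $k=\min W+\ell$, check that these blocks satisfy $\|P_{W^\leftarrow}\Sigma_BP_{W^\leftarrow}\|\le C_1q$, with $C_1$ from Lemma 4.
3. For every $g$ of level $k$, find $m$ with $\|m\|_\infty\le1/J$ and $\|\frac12Vm-\Delta_g\|_\infty\le1/J$.
4. If any step above fails, halt. Otherwise split the blocks independently using Theorem 2.

Finally, list the blocks of level $J-1$ from left to right, each in any order.

## 6 Conclusion

We have shown that the herding bound is $O((\log\log n)^3)$ in every dimension. The proof uses the freedom to reorder and does not improve the bound for signs in a fixed order. Its constants are far too large for practical use. The main remaining questions are whether the bound is constant and whether a practical algorithm can attain a doubly logarithmic bound.

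## Appendix A. Theoretical Analysis

If Algorithm 1 halts, we declare all later errors zero and all later blocks empty, so every controller object is always defined. *With high probability* (w.h.p.) means with probability at least $1-n^{-100}$. There are at most $4^J\le n^8$ branches, and we use fewer than $n^{20}$ such events in total. They therefore hold simultaneously with positive probability.

We first check that Theorem 2 applies in Step 4. Row $i$ of a matrix in (5) has norm at most $\sigma_{W,i}$, so the variance condition holds. For an odd window, Step 1 gives
$$\|P_{W^\leftarrow}\Sigma_{B_0}P_{W^\leftarrow}\|\le30\Lambda.\tag{7}$$
Hence each set in (6) has size at most $30J^{40}$, and each vector lies in at most $4J^{10}+30J^{40}$ of these sets per window. Each of the at most $4qJ^2$ matrices (5) contributes at most $J^2$ to $\sum_aa_v^2$. We may therefore take $\Gamma=J^{42}$.

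Consequently every split, with child $B'$, satisfies
$$|(Mr_g)_i|\le C\sqrt q\,\sigma_{W,i},\qquad|T\cap B'|\le\tfrac23|T\cap B|+Cq\tag{8}$$
for all matrices (5) and tracked sets $T$. The second inequality follows from $|T\cap B'|\le\frac{1+1/J}2|T\cap B|+C\sqrt{q|T\cap B|}$.

### A.1 Proof of Theorem 1

By (2), w.h.p. $|\langle h_{j,v},r_g\rangle|\le J$ for each $j,v,g$. Fix an outcome in which these events and those of Lemmas 2–7 all hold.

*The algorithm does not halt.* Suppose it reaches level $k$. Steps 1 and 2 succeed by Lemmas 2 and 4(a).

For Step 3, note that the heavy part of $h_{j,v}$ has $\ell_1$-norm at most $1/\theta$. For $j\in I(W)$, Lemma 6(c) thus gives
$$|\langle h_{j,v},y_W\rangle|=|\langle h_{j,v},c'_W+c''_W\rangle|\le2J^3/\theta+1/J.$$
Summing over the systems gives $|\langle h_{j,v},\bar y_j(g)\rangle|\le J^{24}$.

Write $\mathcal Z_B=\sum_{v\in B}[-v,v]$. Every $y$ satisfies
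$$P_jy=\frac1{\Lambda2^j}\sum_{v\in\mathcal V}\langle h_{j,v},y\rangle v\qquad(j\ge1).$$
So (4) and Lemma 3 give
$$\Delta_g\in3J^{-6}2^{1-k}\mathcal Z_{\mathcal V}\subset CJ^{-6}\mathcal Z_B+CJ^{-2}[-1,1]^d.$$
Hence Step 3 succeeds.

*The prefix sums are small.* Define $S^*(0)=S^*(1)=0$ and
$$S^*(g)=\tfrac12\big(S^*(g^-)+S^*(g^+)\big)+r_g+\Delta_g.$$
Step 3 introduces an error of at most $1/J$ per level, so $\|S(t)-S^*(t)\|_\infty\le1$ on $G_{J-1}$. By Lemma 1(b),
$$S^*(t)=\mathbb E_\omega\sum_W(p_W+y_W).$$
By Lemma 7, each of the at most $8q$ systems contributes $O(q^2)$. Thus $\|S(t)\|_\infty=O(q^3)$.

Finally, (8) with $T=\mathcal V$ shows that each final block has at most $(2/3)^{J-1}n+Cq=O(q)$ vectors. Every prefix sum is therefore $O(q^3)=O((\log\log n)^3)$. ∎

### A.2 Proof of Theorem 2

We use two known results.

- **Karingula and Lovett (2026), Lemma 1.4.** Let $P$ be a finitely supported distribution with $d_{\rm TV}(P,P+6u_i)\le1/3$ for all $i$. Then some signs satisfy $\operatorname{mean}(P)+\sum_i\epsilon_iu_i\in\operatorname{conv}(\operatorname{supp}P)$.
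- **Hargé (2004).** Reweighting a centered Gaussian law by an even log-concave function does not increase the expectation of any convex function.

Put $\lambda=4\sqrt{\log(2+\Gamma)}$. Let $\chi(t)$ equal $1$ for $|t|\le\lambda$, equal $\cos^2(\pi(|t|-\lambda)/2)$ for $\lambda\le|t|\le\lambda+1$, and vanish elsewhere. This function is even and log-concave, and its derivative is Lipschitz. Let $\psi$ be the density of $X$ reweighted by $\prod_a\chi(\langle a,x\rangle)$.

On the transition intervals, $-\chi\,(\log\chi)''=\pi^2/2$. If the factor for one $a$ is omitted, Hargé's inequality gives $\mathbb P(|\langle a,x\rangle|>\lambda)\le2e^{-\lambda^2/2}\le1/2$ under the resulting law. Restoring the factor gives
$$\mathbb E_\psi\big[-(\log\chi)''(\langle a,x\rangle)\big]\le2\pi^2e^{-\lambda^2/2}.$$
By Cauchy–Schwarz and integration by parts, for each coordinate $v$,
$$\Big(\int|\partial_v\psi|\Big)^2\le\mathbb E_\psi[-\partial_v^2\log\psi]\le1+\|v\|^2+2\pi^2\Gamma e^{-\lambda^2/2}\le3.$$

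Fix an even convex $U\ge0$ with $\mathbb E\,U(64X)<\infty$. Let $\mathcal K$ be the intersection of $\operatorname{supp}\psi$, the set $\{x:U(64x)\le3\,\mathbb E\,U(64X)\}$, and a large centered ball. It is compact, convex and symmetric. By the inequalities of Hargé and Markov, we can ensure $\psi(\mathcal K)\ge1/2$.

Let $\psi_{\mathcal K}$ be $\psi$ conditioned on $\mathcal K$. On a line, the variation of an integrable log-concave function is twice its supremum, so restriction to a convex set does not increase it. Hence
$$d_{\rm TV}(\psi_{\mathcal K},\psi_{\mathcal K}+te_v)\le\sqrt3\,|t|.$$
Multiply a sample from $\psi_{\mathcal K}$ by $32$ and round it to $N^{-1}\mathbb Z^B$. The resulting law has finite support and mean zero. Its distance from its shift by $6e_v$ is at most $6\sqrt3/32<1/3$. Apply the first cited result and let $N\to\infty$. This shows that every subset of the coordinate vectors has a signed sum in $32\mathcal K$.

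Next use the rounding argument of Lovász, Spencer and Vesztergombi (1986). If $(m+\mathbf 1)/2$ has finite binary expansions, remove the last digit using such a signed sum, and repeat. The total change lies in $32\mathcal K$. This gives signs with $\epsilon-m\in64\mathcal K$, and compactness extends the conclusion to all $m$.

Thus, for each $U$, some $x=\epsilon-m$ satisfies both $|\langle a,x\rangle|\le64(\lambda+1)$ for all $a$ and $U(x)\le3\,\mathbb E\,U(64X)$. There are finitely many possible $x$, and the functions $U$ form a convex cone. The minimax theorem gives one distribution that works for all $U$. ∎

### A.3 Technical Lemmas

**Lemma 1.**

*(a) The packet $p_W$ lies in the range of $P_{I(W)}$. It uses only errors of levels in $W$, and only the branch up to level $\min\{(b+3)s,J-1\}$. The scales in (P3) form an interval.*

*(b) For $t\in G_{J-1}$, we have $S^*(t)=\mathbb E_\omega\sum_W(p_W+y_W)$.*

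*(c) If $g_{\delta_\nu}$ has level $\kappa$, then $D_\nu$, $\Pi_\nu$ and $y_\nu$ depend only on $g_0,\dots,g_{\delta_\nu}$ and on errors of levels below $\kappa$. In particular, all targets and constraints are known when they are needed.*

*Proof.* (a) As $W'$ ranges over the odd windows containing $\kappa$, the intervals $W'^\leftarrow$ partition $[0,\kappa)$, with longer intervals further left. Condition (P2) reads $\max W'+|W'|\le\kappa'$. It therefore selects the shortest of these intervals, each shorter than the run. So $I$ is empty or an interval ending at $\kappa-1$, and its length is less than twice that of the run. It follows that $I\cup[\kappa,\kappa']\subset I(W)$. The other claims follow from the definitions.

(b) On the constant branches at $0$ and $1$, all packets and corrections vanish. By (4) and induction, $P_jS^*(g)=P_jr_g+\bar y_j(g)$ for $g\in G_j$. Targets at levels above $j$ have no component on scale $j$. Hence
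$$S^*(t)=\sum_j\mathbb E_\omega\big[P_jr_{g_j}+\bar y_j(g_j)\big]+\sum_{j<k}P_j\rho_k(t).$$
Each pair $j<k$ lies in $W^\leftarrow\times W$ for exactly one odd $W$, and then $\rho_k(t)=\mathbb E_\omega\rho_k(g_{\max W})$. So the last sum is the average of the terms (P1).

On each branch, the terms (P2) and (P3) add up to $\sum_{\rm runs}P_{[\kappa,\kappa']}r_g=\sum_jP_jr_{g_j}$. Finally, $y_W$ uses the branch only up to level $\delta(W)$, and $\delta(W)\le j$ for $j\in I(W)$. The Markov property gives $\sum_j\mathbb E_\omega\bar y_j(g_j)=\mathbb E_\omega\sum_Wy_W$.

(c) Let $g=g_{\delta_\nu}$, so its run contains $[\kappa,\delta_\nu]$. An earlier window $W$ of the system has $\max W+3s<\delta_\nu$. There are three cases.

- If $\max W<\kappa$, then $p_W$ uses only levels below $\kappa$.
- If $\min W>\kappa$, then no run starts in $W$ and $\rho_k(g)=0$ for $k\in W$. So $p_W=0$.
- If $\kappa\in W$, then $\rho_k(g)=0$ for $k>\kappa$. Any occurrence of $r_g$ in (P1) is cancelled by (P2), and the run is too long for (P3).

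The same argument applies to each ancestor of $g$. The claim follows by induction on $\nu$. ∎

**Lemma 2.** *Suppose vectors $\gamma_v$, $v\in B$, have dimension at most $n^2$ and norm at most $a>0$, and are determined before $B$ is split. Then w.h.p. a descendant $B'$ that is $k$ levels below $B$ satisfies*
$$\sum_{v\in B'}\gamma_v\gamma_v^\top\preceq e^2\Big(2^{-k}\sum_{v\in B}\gamma_v\gamma_v^\top+J^4a^2\mathrm{Id}\Big).$$

*Proof.* Let $M_k$ be the left side and $N_k$ the matrix in parentheses. We show inductively that $M_k\preceq(1+2/J)^kN_k$.

For $v$ in the current block, put $H_v=N_k^{-1/2}\gamma_v\gamma_v^\top N_k^{-1/2}$. Then $\|H_v\|\le J^{-4}$ and $\|\sum H_v^2\|\le e^2J^{-4}$. For a standard Gaussian vector $\xi$, the matrix Gaussian bound (Tropp, 2012) gives
$$\mathbb E\operatorname{tr}\cosh\Big(t\sum\xi_vH_v\Big)\le n^2\exp\Big(\frac{t^2}2\Big\|\sum H_v^2\Big\|\Big).$$
Since $X$ has covariance at most $\mathrm{Id}$, replacing it by $\xi$ only increases convex expectations. Theorem 2 and Markov's inequality give $\|\sum x_vH_v\|\le CJ^{-3/2}\le1/J$, except with probability $n^{-101}$. As $\|m\|_\infty\le1/J$,
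$$M_{k+1}\preceq\tfrac12\big((1+1/J)M_k+N_k/J\big).$$
Now use $N_k/2\preceq N_{k+1}$. ∎

**Lemma 3.** *W.h.p., a block $B$ of level $k$ produced before halting satisfies $2^{-k}\mathcal Z_{\mathcal V}\subset e^3(\mathcal Z_B+J^4[-1,1]^d)$.*

*Proof.* Define
$$N_B(u)=\sum_{v\in B}|\langle u,v\rangle|+J^4\|u\|_1,\qquad U(x)=\sup_{N_B(u)\le1}\Big|\sum_{v\in B}x_v|\langle u,v\rangle|\Big|.$$
For a standard Gaussian $\xi$, let $\eta=(\Sigma_B+J^4\mathrm{Id})^{-1}V\xi$. Then $V\xi=VV^\top\eta+J^4\eta$, so
$$U'(\xi):=\sup_{N_B(u)\le1}|\langle u,V\xi\rangle|\le\max\{\|V^\top\eta\|_\infty,\|\eta\|_\infty\}.$$
The right side is the largest absolute value of at most $n+d$ centered Gaussians, each of variance at most $J^{-4}$.

The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), applied conditionally on the $|\xi_v|$, gives $\mathbb E\,e^{tU(\xi)}\le\mathbb E\,e^{2tU'(\xi)}$ for $t\ge0$. By Theorem 2, $U(x)\le CJ^{-3/2}\le1/J$ except with probability $n^{-101}$.

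In that case both children satisfy $N_{B'}\ge\frac12(1-2/J)N_B$. Iterating gives $N_B(u)\ge e^{-3}2^{-k}\sum_{v\in\mathcal V}|\langle u,v\rangle|$. This is the claimed inclusion, expressed through support functions. ∎

**Lemma 4.** *For suitable absolute constants $C_1$ and $C_\beta$, the following hold.*

*(a) W.h.p., the check in Step 2 succeeds whenever it is reached.*

*(b) Fix a branch and a window $W$. If $u$ is determined by the levels below $W$, then, conditionally on those levels,*
$$\mathbb E\,e^{\langle u,p_W\rangle}\le6^{|W|}e^{Cq\|u\|^2}.$$
*In particular, w.h.p. $|\langle u,p_W\rangle|\le J\|u\|$.*

*(c) W.h.p., $|(\Pi_Wp_W)_i|$ and $|((\mathrm{Id}-\Pi_W)p_W)_i|$ are at most $\beta\sigma_{W,i}$.*

*Proof.* First let $W$ be odd with $|W|>\ell$, and put $P=P_{W^\leftarrow}$. Let $B_0$ have level $\min W-1$. Let $B_1\supset B$ be descendants $\ell/2$ and $\ell$ levels below it. By (8), each set in (6) meets $B$ in at most $30J^{40}(2/3)^\ell+Cq\le C'q$ elements.

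(a) Write the Gram matrix $(\langle v,Pv'\rangle)_{v,v'\in B_0}$ as $\mathsf G'+\mathsf G''$, where $\mathsf G'$ keeps the entries of magnitude at least $J^{-5}$. On $B\times B$, each row of $\mathsf G'$ has $O(q)$ nonzero entries, so this submatrix has norm $O(q)$.

By (7), $\|\mathsf G''\|\le CJ^{40}$ and its columns have squared norm at most $30\Lambda$. Apply Lemma 2 to the scalar entries of each column. Since $2^{-\ell/2}=J^{-100}$, the restriction $\gamma_v$ of column $v$ to the rows in $B_1$ has squared norm at most $CJ^{-6}$. Apply Lemma 2 again, to these vectors, from $B_1$ to $B$:
$$\Big\|\sum_{v\in B}\gamma_v\gamma_v^\top\Big\|\le C(J^{-20}+J^{-2})\le1.$$
So $\mathsf G''$ has norm at most $1$ on $B\times B$. The Gram matrix on $B$ has the same norm as $P\Sigma_BP$, which proves (a).

(b) Put $t=g_{\max W}$. Let $B^{(k)}$ be the blocks of a nested sequence of cells containing $t$, and take $B=B^{(\min W+\ell-1)}$. The *tail* of (P1), consisting of the levels after the first $\ell$, is $\sum_{v\in B}\xi_vPv$, where
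$$\xi_v=\frac12\sum_{k=\min W+\ell}^{\max W}h_k\,x^{(k)}_v\,\mathbf 1[v\in B^{(k-1)}].$$
Here $h_k\in[0,1]$ is the value at $t$ of the tent function on its level-$(k-1)$ cell.

We claim $|\xi_v|\le2$. With $\epsilon$ in place of $x$, the $k$th term is the change in the fraction of $v$'s cell lying to the left of $t$. These terms telescope to a number in $[-1,1]$. The shifts contribute at most $1$.

Next we show that, conditionally on the levels that produce $B$,
$$\mathbb E\,e^{\langle a,\xi\rangle}\le6^{|W|-\ell}e^{C\|a\|^2}.\tag{9}$$
Put $C_2=4C_0$. Coordinates with $|a_v|>1/C_2$ contribute at most $2C_2a_v^2$ each to the exponent, so assume there are none. Membership in the next block has indicator $(1\pm m_v\pm x_v)/2$. By (2), conditionally on the preceding levels,
$$\mathbb E\exp\Big(\frac{h_k}2\sum_{B^{(k-1)}}a_vx_v+C_2\sum_{B^{(k)}}a_v^2\Big)\le6\exp\Big(\big(C_0+\tfrac34C_2\big)\sum_{B^{(k-1)}}a_v^2\Big),$$
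because the coefficient of $x_v$ has magnitude at most $|a_v|$. Since $C_0+\frac34C_2=C_2$, backward induction proves (9).

Apply (9) with $a_v=\langle u,Pv\rangle$. By Step 2, either $\|a\|^2\le C_1q\|u\|^2$ or the tail vanishes. Each of the first at most $\ell$ levels obeys (2), so conditioning level by level gives the claimed bound for (P1). When $|W|\le\ell$ there is no tail. The terms (P2) and (P3) each obey (2), and Hölder's inequality combines the three. The final assertion follows from Markov's inequality and $C\sqrt{qJ}\le J$.

(c) By (8), the first at most $\ell$ levels of (P1), together with (P2) and (P3), contribute at most $Cq^{3/2}\sigma_{W,i}$.

The tail contributes $\sum_{v\in B}\xi_va_v$, where $a_v=(Mv)_i$ for a matrix $M$ in (5). Only $O(q)$ vectors in $B$ have $|a_v|\ge J^{-5}$, and they contribute $O(q)\sigma_{W,i}$. For the others, (7) and Lemma 2 give $\sum a_v^2\le CJ^{-6}$. By (9), w.h.p. they contribute at most $1/J\le\sigma_{W,i}$. ∎

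**Lemma 5.** *For a suitable absolute $C_R$, every $D=D_\nu(g)$ and every set $T$ of coordinates satisfy $\mathbb P(T\subset D)\le6^JJ^{-100|T|}$.*

*Proof.* If $T\subset D$, then each $i\in T$ has an index $\mu_i\le\nu$, an ancestor $g^{(i)}\in G_{\delta_{\mu_i}}$ of $g$, and a sign $s_i$ with $s_iA_{\mu_i}(g^{(i)})_i>R$. Fix one of the at most $(4J)^{|T|}$ choices. It suffices to bound the probability that
$$\Xi=\sum_{i\in T}s_i\sum_{\mu<\mu_i}\zeta_\mu(g^{(i)})_i$$
exceeds $R|T|$.

For $\mu<\nu$, choose a cell of level $\delta_{\mu+1}$ containing $g$, with endpoints $g_\mu^1,g_\mu^2$. It contains every $g^{(i)}$ with $\mu_i>\mu$. Linear interpolation gives deterministic vectors $u_\mu^1,u_\mu^2$ such that
$$\Xi=\sum_\mu\sum_{b=1}^2\langle Q_\mu u_\mu^b,\zeta_\mu(g_\mu^b)\rangle.$$

Put $t_\mu=\sum_{i:\mu_i=\mu}s_ie_i$. The interpolation weights at $g^{(i)}$ and at $g$ differ by at most $2^{\delta_{\mu+1}-\delta_{\mu_i}}\le2^{\mu+1-\mu_i}$. So $u_\mu^b$ is a multiple of $\sum_{\mu'>\mu}t_{\mu'}$, with factor in $[0,1]$, plus a remainder. For each $b$, the squared norms of the remainders sum to at most $2|T|$.

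Partition the pairs $\mu<\mu'$ into products of sibling dyadic intervals, and group the products by size. There are at most $q$ groups. Within one group, orthogonality of the $Q_\mu$ and disjointness of the supports of the $t_{\mu'}$ give $\|\sum Q_\mu t_{\mu'}\|^2\le|T|$. Hence
$$\sum_\mu\Big\|Q_\mu\sum_{\mu'>\mu}t_{\mu'}\Big\|^2\le q^2|T|,\qquad\sum_{\mu,b}\|Q_\mu u_\mu^b\|^2\le Cq^2|T|.$$

By Lemma 1(c), each $\mathrm{Id}-\Pi_\mu$ is a contraction determined before $W_\mu$. Apply Lemma 4(b), with Jensen's inequality for the branch average and Cauchy–Schwarz for the two endpoints. The windows are disjoint, so successive conditioning gives
$$\mathbb E\,e^{\lambda\Xi}\le6^J\exp(C\lambda^2q^3|T|).$$
Thus $\mathbb P(\Xi>R|T|)\le6^J\exp(-R^2|T|/(4Cq^3))$. Taking $R=C_Rq^2$ with $C_R$ large proves the lemma. ∎

For a fixed system, call coordinates $i,i'$ *neighbors* if $i=i'$ or some $Q_\nu^h$ has a nonzero $(i,i')$ entry. Each coordinate has at most $J\theta^{-2}+1\le J^{42}$ neighbors. Join two coordinates if they have a common neighbor. The components of $D$ in this graph are its *clusters*. Distinct clusters have disjoint neighborhoods.

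**Lemma 6.** *W.h.p., $D=D_\nu(g)$ has the following properties.*

*(a) The neighborhood of each cluster has at most $J^{44}$ coordinates.*

*(b) Each row of $\mathsf L_\nu$, restricted to $D$, has norm at most $J^{-19}$.*

*(c) For every $c'$ supported on $D$ with $\|c'\|_\infty\le J^3$, some $c''$ satisfies $\|c''\|_\infty\le J^3\theta^2$ and $\|\mathsf L_\nu(c'+c'')\|_\infty\le1/J$.*

*Proof.* The graph and the matrix $\mathsf L_\nu$ do not depend on the random signs.

(a) The graph has degree at most $J^{84}$, so it has at most $d(eJ^{84})^t$ connected sets of size $t$. By Lemma 5, w.h.p. $D$ contains none of size $J^2$.

(b) For a row $a$, put $b_i=a_i^2/\theta^2\le1$. Expanding the product and using Lemma 5,
$$\mathbb E\exp\Big(\sum_{i\in D}b_i\Big)=\sum_T\mathbb P(T\subset D)\prod_{i\in T}(e^{b_i}-1)\le6^J\exp(2J^{-100}\theta^{-2}).$$
So w.h.p. $\sum_{i\in D}b_i\le J^2$ for all rows.

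(c) By minimax, it suffices to show that every $z=\mathsf L_\nu^\top u$ with $\|u\|_1\le1$ satisfies
$$\sum_{i\in D}|z_i|\le\theta^2\|z\|_1+J^{-4}.\tag{10}$$
Assume (b), and suppose $z$ violates (10). Entries below $J^{-4}/(2d)$ contribute less than half of the left side. All entries are at most $\theta$, so the others fall into at most $J$ dyadic ranges. Hence there are a power of two $h\le\theta$ and a set $T\subset D$, of size $t$, with $|z_i|\ge h$ on $T$ and $4Jth\ge\sum_{i\in D}|z_i|$. It follows that
$$th\ge J^{-6},\qquad t\ge J^{14},\qquad\|z\|_1\le4J^{41}th.$$

The vector $z$ is a convex combination of signed rows. Average $k=\lceil t/J\rceil$ independent samples from this combination. By (b) and Markov's inequality, some such average $z'$ satisfies
$$\|z'-z\|^2\le3/k,\qquad\|\mathbf 1_D(z'-z)\|^2\le3J^{-38}/k.$$
Let $E=\{i:|z'_i|\ge h/2\}$. Since $1/(kh^2)\le J^{13}t$,
$$|T\setminus E|\le\frac{12J^{-38}}{kh^2}\le\frac t2,\qquad|E|\le\frac{4\|z\|_1}h+\frac{48}{kh^2}\le J^{42}t.$$

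The matrix has at most $n^3$ rows. For given $t$ and $h$, there are therefore at most $(2n^3)^k\le e^{Ct}$ possible sets $E$, and this list does not depend on $D$. For each one of size at most $J^{42}t$, Lemma 5 gives
$$\mathbb P(|D\cap E|\ge t/2)\le6^J(2eJ^{-58})^{t/2}.$$
Summing over $E$, $h$ and $t\ge J^{14}$ proves (10) w.h.p. ∎

**Lemma 7.** *On the high-probability events of Lemmas 4 and 6, every system and every $t\in G_{J-1}$ satisfy*
$$\Big\|\mathbb E_\omega\sum_\nu(p_\nu+y_\nu)\Big\|_\infty\le Cq^2.$$

*Proof.* Decompose
$$p_\nu+y_\nu=(\mathrm{Id}-\Pi_\nu)p_\nu+Q_\nu^h(c_\nu+c'_\nu)+\big[Q_\nu^lc_\nu+Q_\nu^l(c'_\nu+c''_\nu)+Q_\nu^hc''_\nu\big].\tag{11}$$

*The bracket.* The map $p_\nu\mapsto c_\nu$ is determined before $W_\nu$. Its squared norm is $\|\mathsf K(\mathsf K+\tau\mathrm{Id})^{-2}\|\le J^4$. Lemmas 4(b) and 6(b) therefore give
$$\|c_\nu\|_\infty\le J^3,\qquad\|Q_\nu^lc_\nu\|_\infty\le J^{-16}.$$
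Lemma 6(c) bounds the second term in the bracket by $1/J$. Rows of $Q_\nu^h$ have $\ell_1$-norm at most $1/\theta$, so the third is at most $J^3\theta$. Summed over $\nu$, the brackets contribute at most $3$.

Since $Q_\nu^hc_\nu=\Pi_\nu p_\nu-Q_\nu^lc_\nu$, these bounds and Lemma 4(c) also show that $c_\nu\in\mathcal C_\nu$.

*The first term.* For $g\in G_{\delta_{\nu+1}}$,
$$A_{\nu+1}(g)=\mathbb E_\omega\big[A_\nu(g_{\delta_\nu})+(\mathrm{Id}-\Pi_\nu)p_\nu\mid g_{\delta_{\nu+1}}=g\big].$$
If $i\notin D_\nu(g_{\delta_\nu})$, coordinate $i$ inside the average has magnitude at most $R+2\beta$, by Lemma 4(c). If $i\in D_\nu(g_{\delta_\nu})$, then $((\mathrm{Id}-\Pi_\nu)p_\nu)_i=\tau(c_\nu)_i$, which has magnitude at most $1/J$. By induction, $\|A_{\nu+1}\|_\infty\le R+2\beta+\nu/J$. The first terms of (11) thus contribute $A_{N+1}(t)=O(q^2)$.

*The second term.* Fix a branch. We claim that the neighborhood $\mathcal N$ of every cluster of $D_\nu$ satisfies
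$$\sum_{i\in\mathcal N}w_{\nu+1,i}\cosh Y_{\nu+1,i}\le|\mathcal N|.\tag{12}$$
The dangerous sets increase, so $\mathcal N$ is a disjoint union of neighborhoods of earlier clusters and of coordinates with $Y_{\nu,i}=0$. By induction, $\sum_{\mathcal N}w_{\nu,i}\cosh Y_{\nu,i}\le|\mathcal N|$.

Let $h_i=Y_{\nu+1,i}-Y_{\nu,i}$. Since $c_\nu,c'_\nu\in\mathcal C_\nu$, we have $|h_i|\le\min\{1,\sqrt q\,\sigma_{\nu,i}\}$. Hence
$$\cosh Y_{\nu+1,i}\le(1+q\sigma_{\nu,i}^2)\cosh Y_{\nu,i}+h_i\sinh Y_{\nu,i}.$$
The set $\mathcal C_\nu$ is symmetric and is a product over the clusters. So $c'_\nu$ minimizes (3) on each cluster separately. Comparing it with $-c_\nu$ gives
$$\sum_{i\in\mathcal N}w_{\nu+1,i}\,h_i\sinh Y_{\nu,i}\le0,$$
which proves (12).

All weights are at least $e^{-4q}$, and $|\mathcal N|\le J^{44}$. Hence $|Y_{N+1,i}|\le Cq$, and the increments with $\iota_{\nu,i}=1$ sum to $O(\beta\sqrt q)$. The remaining increments have total magnitude at most
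$$4\beta\sum_{\nu:\,\sigma_{\nu,i}>q^{-1/2}}\sigma_{\nu,i}\le16\beta\sqrt q.$$
So the second terms of (11) sum to $O(\beta\sqrt q)=O(q^2)$ on every branch, and therefore also on average. ∎
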